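# Exact Limits of Linear Ramp Metering for the Linearized ARZ Model with Input Delay and Uncertain Relaxation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much uncertainty in the relaxation time can be tolerated by linear ramp metering of the linearized Aw-Rascle-Zhang (ARZ) model, with known wave speeds and a constant input delay $D>0$. We consider all causal linear controllers, time-varying or not, that have finite $L^2$ gain on finite horizons and read finitely many point detectors and weighted integrals of the state. Let $k_0$ be the inlet reflection gain, and let the proximal reflection gain range over $[k_-,k_+]$ as the relaxation time varies. We compute the infimum $\Gamma$ of the worst-case $L^2$ growth factor per wave round trip. Without detectors, $\Gamma=k_0k_+$, which gives the known small-gain condition. If the detectors sit at rational fractions of the road with least common denominator $m$, then $\Gamma=k_04^{-m}(k_+^{1/m}-k_-^{1/m})^m$. If one sits at an irrational fraction, then $\Gamma=0$ and every decay rate is attainable. These values do not depend on $D$, and with an outlet detector only an upper bound on $D$ is needed.

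## 1. Introduction

Hyperbolic partial differential equations (PDEs) describe quantities carried by waves, and they are usually regulated from the boundary. Freeway traffic is a standard application. In congestion, the ARZ model [2, 3] has one wave moving with the vehicles and one moving against them, and a ramp meter at the outlet can damp both [4].

An input delay makes this harder. The wave reflected at the actuated boundary, called the proximal reflection, leaves before the actuator can respond to it. Cao, Xu and Liu [1] compensate a known delay of any length by backstepping. Their controller reads weighted integrals of the state and leaves the reflection in place. It is exponentially stabilizing under the small-gain condition $kk_0<1$, where $k_0$ and $k$ are the inlet and proximal reflection gains. Both $k$ and the kernels depend on the drivers' relaxation time $\tau$, which is difficult to calibrate.

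Earlier robustness results do not say how large an error in $\tau$ can be tolerated. Time-invariant controllers have no delay margin when $kk_0>1$ [5, 6]. Under a small-gain condition, [7] gives sufficient bounds on the parameter mismatch tolerated by filtered controllers. The work [8] studies a nominal delay-compensating controller under Markov-jumping coefficients. An unknown $\tau$ is treated in [4] by a nonlinear adaptive law, without input delay.

We therefore ask the following question. *If $\tau$ is only known to lie in an interval, what condition replaces $kk_0<1$ for linear feedback through a delayed actuator?* For the linearized model with known wave speeds, the answer depends on the arithmetic of the detector positions. The contributions are as follows.

First, we construct periodic linear controllers that approach the growth factor $\Gamma$ in (7) over any compact range of $\tau$. Recorded waves are sent through the road again. In this way, one detector at $x=L/m$ achieves the same rate as $m$ equally spaced detectors.

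Second, we prove that no causal linear controller with the same detectors and finite gain on finite horizons does better, even if it knows the delay. For example, with detectors only at the ends of the road, the values of $kk_0$ stabilized by one such controller, as $\tau$ varies, form a set of measure at most $4$.

Third, we obtain the necessary and sufficient condition $\Gamma<1$ for stabilization at a common rate by these controllers. The condition of [1] is the case with no detector. To our knowledge, no exact limit of this kind was known for a hyperbolic system with delayed actuation.

Several ingredients are classical. The reduction to a scalar delay equation follows [6]. The bound without detectors reflects the known weakness of compact feedback; see [9]. Exact margins for one uncertain real parameter in finite-dimensional plants were obtained by conformal mapping in [10]. Chebyshev polynomials play a role similar to ours in iterative methods [11]. Periodic linear controllers that imitate adaptation or tolerate uncertain delays in finite dimensions appear in [12, 13], and our treatment of an unknown delay borrows the time-reversal mirror of acoustics [14]. Irrational positions also matter in the pointwise damping of strings [15], where the reason is the location of nodes of eigenfunctions.

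Section 2 formulates the problem. Section 3 presents the controller, its stability analysis and the converse bound. Section 4 evaluates the result on two examples, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for $L^2$ norms and the induced operator norms, and $S_hf(t)=f(t-h)$. The letter $C$ denotes a constant that may change from line to line.

## 2. Problem Formulation

### 2.1. ARZ model

The density $\rho$ and speed $v$ on $[0,L]$ satisfy
$$
\rho_t+(\rho v)_x=0,\qquad (\partial_t+v\partial_x)\big(v-V(\rho)\big)=\frac{V(\rho)-v}{\tau},
$$
where $V=v_f-p$ and $p(\rho)=v_f(\rho/\rho_m)^\gamma$. The inflow is constant and the outlet is metered. Fix a congested equilibrium $(\rho^\star,v^\star)$ with $p^\star=p(\rho^\star)$ and flow $q^\star=\rho^\star v^\star$. Put
$$
\lambda=v^\star>0,\quad \mu=\gamma p^\star-v^\star>0,\quad k_0=\frac{\mu}{\lambda},\quad k=e^{-L/(\tau\lambda)},\quad T=\frac L\lambda+\frac L\mu .
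$$
The number $T$ is the round-trip time of a wave.

### 2.2. Linearized model with input delay

Let $\tilde q$ and $\tilde v$ be the deviations of flow and speed, and set
$$
w=\tilde q-q^\star\Big(\frac1{v^\star}-\frac1{\gamma p^\star}\Big)\tilde v,\qquad \bar v=\frac{q^\star}{\gamma p^\star}\tilde v .
$$
The variable used in [1] is $\bar w=e^{x/(\tau\lambda)}w$. We use $w$ because it can be measured without knowing $\tau$. The linearized system of [1] becomes
$$
w_t+\lambda w_x=-w/\tau,\qquad \bar v_t-\mu\bar v_x=-w/\tau, \tag{1}
$$
$$
w(0,t)=-k_0\bar v(0,t),\qquad \bar v(L,t)=w(L,t)+u(t), \tag{2}
$$
$$
u(t)=U(t-D),\qquad D>0. \tag{3}
$$
The initial data, including $u|_{(0,D)}$, lie in $L^2$, and solutions are understood along characteristics. The size of the state is
$$
\Omega(t)=\|w(\cdot,t)\|+\|\bar v(\cdot,t)\|+\|u\|_{L^2(t,t+D)} .
$$
The constants $L,\lambda,\mu$ are known. The relaxation time is an unknown constant in $[\tau_-,\tau_+]$, where $0<\tau_-<\tau_+<\infty$. Equivalently, $k\in[k_-,k_+]\subset(0,1)$.

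### 2.3. Admissible controllers

Let $\mathcal P\subset[0,1]$ be a finite, possibly empty, set of relative detector positions. The detectors measure flow and speed, so they provide
$$
w(\alpha L,t),\quad \bar v(\alpha L,t),\qquad \alpha\in\mathcal P. \tag{4}
$$
The designer may also choose finitely many weights $\varphi_i,\psi_i\in L^2(0,L)$ and measure
$$
I_i(t)=\int_0^L\big(\varphi_i(x)w(x,t)+\psi_i(x)\bar v(x,t)\big)\,dx. \tag{5}
$$

A controller is *admissible* if it is a causal linear map from the signals (4)–(5), and possibly the stored input $U|_{(-D,0)}$, to $U$, and is bounded in $L^2$ on every finite horizon. Neither the map nor the weights may depend on $\tau$. Time variation and unlimited memory are allowed. Since $D>0$, the closed loop is solved uniquely in steps of length $D$. The controller of [1], designed for any fixed nominal relaxation time, is admissible with $\mathcal P=\emptyset$.

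We say that the closed loop *has rate* $\omega\in\mathbb R$ at $\tau$ if, for some $C$ and all initial data,
$$
\Omega(t)\le Ce^{-\omega t}\Omega(0),\qquad t\ge0. \tag{6}
$$
Let $\omega^\star$ be the supremum of the rates that a single admissible controller achieves at every $\tau\in[\tau_-,\tau_+]$. We shall prove that $e^{-\omega^\star T}$ equals
$$
\Gamma=\begin{cases}
k_0k_+, & \mathcal P=\emptyset,\\[1mm]
k_0\left(\dfrac{k_+^{1/m}-k_-^{1/m}}{4}\right)^{m}, & \emptyset\ne\mathcal P\subset\mathbb Q,\\[3mm]
0, & \mathcal P\not\subset\mathbb Q .
\end{cases} \tag{7}
$$
In the second case, $m$ is the least positive integer with $m\mathcal P\subset\mathbb Z$.

## 3. Main results

In the lemmas and proofs, the unit of time is chosen so that $T=1$. We write
$$
a=L/\mu,\qquad b=L/\lambda,\qquad \ell=\ln(1/k)=L/(\tau\lambda),
$$
so that $a+b=1$.

### 3.1. Transformation to a scalar delay equation

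**Lemma 1.** *For each solution of (1)–(2) there is $y\in L^2_{\rm loc}[-1,\infty)$ such that, for $t\ge0$ and $\alpha\in[0,1]$,*
$$
w(\alpha L,t)=-k_0k^{\alpha}\,y(t-a-\alpha b), \tag{8}
$$
$$
\bar v(\alpha L,t)=y(t')-\ell\int_0^\alpha k^s y(t'-s)\,ds,\qquad t'=t-(1-\alpha)a, \tag{9}
$$
$$
y(t)=-k_0k\,y(t-1)+\ell\int_0^1k^sy(t-s)\,ds+u(t). \tag{10}
$$
*Formulas (8)–(9) define an $L^2$ isomorphism between $y|_{(t-1,t)}$ and $(w,\bar v)(\cdot,t)$, with bounds uniform for $k\in[k_-,k_+]$. On bounded intervals, the solution of (10) is a bounded linear function of $y|_{(-1,0)}$ and $u$, and this operator is norm continuous in $k$.*

*Proof.* Set $y(t)=\bar v(0,t+a)$ for $t\ge-a$, and define $y$ on $(-1,-a)$ by (8) at $t=0$. The equation for $w$ and the inlet condition then give (8) for all $t\ge0$.

Integrating the equation for $\bar v$ from $(\alpha L,t)$ to $(0,t+\alpha a)$ gives
$$
y(t')=\bar v(\alpha L,t)-\frac{L}{\tau\mu}\int_0^\alpha w\big(sL,\,t+(\alpha-s)a\big)\,ds .
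$$
By (8), the integrand is $-k_0k^sy(t'-s)$. Since $Lk_0/(\tau\mu)=\ell$, this proves (9). Substituting (8)–(9) with $\alpha=1$ into the outlet condition gives (10).

Given the state at time $t$, formula (8) determines $y$ on $(t-1,t-a)$. Formula (9) is then a Volterra equation of the second kind for $y$ on $(t-a,t)$. Likewise, (10) is a Volterra equation on each successive unit interval. All kernels are bounded and depend continuously on $k$ in the supremum norm, which proves the remaining claims. ∎

Formula (8) shows that a detector at $\alpha L$ sees the wave multiplied by $k^\alpha$. The design below combines such factors to approximate the unknown power of $k$ that the wave will acquire.

### 3.2. Controller design

Let $\bar D\ge D$, and fix an integer $H\ge2\bar D+4$. The controller works in identical cycles and clears its memory after each one. We describe the cycle that starts at $t=0$, in terms of the input $u$ that should reach the road.

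Put $t_n=(n+1)H$. Apart from the initial content of the delay line, $u$ vanishes outside the windows $(t_n,t_n+1)$, $1\le n\le N+1$. The integer $N$ is chosen later. The cycle ends at
$$
\Pi=t_{N+1}+1=(N+2)H+1 .
$$
For $s\in(0,1)$, write $y_n(s)=y(t_n+s)$ and $u_n(s)=u(t_n+s)$. Also let $\phi=y|_{(H-1,H)}$. By Lemma 1,
$$
\|y_0\|\le C\|\phi\|,\qquad \|\phi\|\le C\,\Omega(0), \tag{11}
$$
with $C$ independent of $k$, $N$ and $D\le\bar D$.

The signals constructed below are bounded linear functions of $\phi$, norm continuous in $k$. For two such signals, write $f\equiv g$ if $f-g=K_k\phi$ for a norm-continuous family of compact operators $K_k$. The integral terms in (9)–(10) are Hilbert–Schmidt operators on bounded intervals. Applying (10) $H$ times therefore gives
$$
y_n\equiv z\,y_{n-1}+u_n,\qquad z=(-k_0k)^H. \tag{12}
$$

**Use of the detectors.** Let $\mathcal E=\mathcal P\cup\{0,1\}$ if $\mathcal P\neq\emptyset$, and let $\mathcal E=\emptyset$ otherwise. For $\alpha\in\mathcal P$, the controller records
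$$
r_{n,\alpha}(s)=-k_0^{-1}\,w(\alpha L,\;t_n+a+\alpha b+s).
$$
For $j\in\mathcal E\setminus\mathcal P$, it uses any one detector $\alpha\in\mathcal P$ to record
$$
r_{n,j}(s)=(-k_0)^{-j}\,\bar v\big(\alpha L,\;t_n+j+(1-\alpha)a+s\big).
$$
These records are complete at time $t_n+3$. By (8)–(10),
$$
r_{n,\nu}\equiv k^\nu y_n,\qquad \nu\in\mathcal E. \tag{13}
$$
For $1\le n\le N$, the input is
$$
u_n=\sum_{i<n}\sum_{\nu\in\mathcal E}c_{n,i,\nu}\,r_{i,\nu}, \tag{14}
$$
with real gains independent of $k$. Induction using (12)–(14) gives $y_n\equiv Y_n(k)\,y_0$, where the scalar functions $Y_n$ satisfy
$$
Y_0=1,\qquad Y_n=zY_{n-1}+A_n. \tag{15}
$$
By choice of the gains, $A_n$ can be any element of $V_{n-1}$, where
$$
V_n=\operatorname{span}_{\mathbb R}\{k^\nu Y_i:\ \nu\in\mathcal E,\ 0\le i\le n\}.
$$

**Lemma 2.** *Let $\Gamma'>\Gamma$. For every sufficiently large $N$, the gains in (14) can be chosen so that*
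$$
\max_{k\in[k_-,k_+]}|Y_N(k)|\le(\Gamma')^{HN}.
$$

*Proof.* If $\mathcal P=\emptyset$, then $Y_N=z^N$ and the claim holds. Assume $\mathcal P\ne\emptyset$, and let $\Sigma$ be the set of finite sums of elements of $\mathcal E$.

*Step 1: generating new exponents.* Let $\mathcal M_n$ be the set of finite sums $\sum_jz^jB_j$ with $j\ge0$ and $B_j\in V_n$. If $A\in V_{n-1}$ is chosen as $A_n$, then
$$
k^\nu A=k^\nu Y_n-z\,k^\nu Y_{n-1}\in\mathcal M_n,\qquad \nu\in\mathcal E .
$$
Starting after step $n$, use the elements of a basis of $V_n$ as successive inputs. This leads to a step $n'$ with $k^\nu\mathcal M_n\subset\mathcal M_{n'}$ for every $\nu\in\mathcal E$.

Now fix a finite set $\Sigma_0\subset\Sigma$. Since $1\in V_0$, finitely many repetitions of this procedure give integers $n_0$ and $d$ such that
$$
k^\sigma=\sum_{j=0}^{d}z^jB_{\sigma,j},\qquad B_{\sigma,j}\in V_{n_0},\quad \sigma\in\Sigma_0. \tag{16}
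$$
The first $n_0$ steps are fixed from now on.

*Step 2: reduction to an approximation problem.* Let $N=n_0+n$, and choose the remaining inputs in $V_{n_0}$. By (15),
$$
Y_N=z^nY_{n_0}+\sum_{j=0}^{n-1}z^jA_{N-j}.
$$
By (16), we can therefore achieve
$$
Y_N=(-k_0)^{Hn}\big(k^{Hn}Y_{n_0}-R\big) \tag{17}
$$
for every $R$ in the space
$$
\mathcal W_n=\operatorname{span}\{k^{\sigma+Hi}:\ \sigma\in\Sigma_0,\ 0\le i<n-d\}.
$$
The function $Y_{n_0}$ is a fixed finite combination of powers $k^{\sigma'}$ with $\sigma'\in\Sigma$. It remains to approximate each $k^{Hn+\sigma'}$ from $\mathcal W_n$.

*Step 3: rational positions.* Put $\xi=k^{1/m}$ and $\xi_\pm=k_\pm^{1/m}$. The integers in $m\mathcal E$ include $m$ and, by minimality of $m$, have greatest common divisor $1$. Hence $m\Sigma$ contains all integers from some $c_0$ on. Take
$$
\Sigma_0=\{c_0,\dots,c_0+mH-1\}/m .
$$
Then $\mathcal W_n$ consists of $\xi^{c_0}$ times all polynomials in $\xi$ of degree less than $J=mH(n-d)$.

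We have $k^{Hn+\sigma'}=\xi^{c_0}\xi^{J+j}$, where the integer $j$ does not depend on $n$. If $j<0$, this function lies in $\mathcal W_n$ for large $n$. If $j\ge0$, interpolate $\xi^{J+j}$ at the $J$ Chebyshev nodes of $[\xi_-,\xi_+]\subset(0,1)$. The Lagrange remainder is at most
$$
2\binom{J+j}{j}\Big(\frac{\xi_+-\xi_-}{4}\Big)^{J}.
$$
By (17), we obtain $\max|Y_N|\le Cn^C\Gamma^{Hn}$, which proves the claim in this case.

*Step 4: an irrational position.* Let $\alpha\in\mathcal P$ be irrational, and put $\bar\ell=\ln(1/k_-)$. Choose an integer $M\ge12H\bar\ell$ with $k_0^H2^{-M}<(\Gamma')^H$, and take
$$
\Sigma_0=\{0,\alpha,\dots,(M-1)\alpha\}.
$$
The exponents in $\mathcal W_n$ are then $J=M(n-d)$ distinct numbers.

Interpolate the function $s\mapsto k^s$ at these exponents, and evaluate the interpolant at $s=Hn+\sigma'$. The Lagrange coefficients do not depend on $k$, so the result belongs to $\mathcal W_n$. For large $n$, all the points involved lie in $[0,2Hn]$. The error is then at most
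$$
\frac{(2Hn\bar\ell)^J}{J!}\le\Big(\frac{2eHn\bar\ell}{M(n-d)}\Big)^J\le2^{-J}.
$$
Thus $\max|Y_N|\le C(k_0^H2^{-M})^n$, which proves the claim. ∎

**Use of the integrals.** Lemma 2 ignores the compact terms, which may be large. The last input $u_{N+1}$ removes them by means of the following lemma.

**Lemma 3.** *Let $Q_k:L^2(H-1,H)\to L^2(0,1)$ be compact and norm continuous in $k\in[k_-,k_+]$, and let $\varepsilon>0$. There are finitely many integrals (5), and a bounded linear map of their records on $(H-1,H+1)$, all independent of $k$, whose output $f$ satisfies*
$$
\|f-Q_k\phi\|\le\varepsilon\|\phi\|,\qquad k\in[k_-,k_+].
$$

*Proof.* The functions $k^\alpha$, $0<\alpha<1$, span a dense subspace of $C[k_-,k_+]$. Indeed, suppose that a finite signed measure $\pi$ annihilates them. The entire function $\alpha\mapsto\int k^\alpha d\pi$ then vanishes identically. All moments of $\pi$ vanish, so $\pi=0$.

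A partition of unity in $k$ approximates $Q_k$ uniformly by a finite sum of fixed compact operators with continuous scalar coefficients. By the density just proved, there are compact operators $B_i$ and numbers $\alpha_i\in(0,1)$, finite in number, such that
$$
\sup_k\Big\|Q_k-\sum_ik^{\alpha_i}B_i\Big\|\le\varepsilon/2 .
$$

For $0<\delta<\min_i\alpha_i$, measure
$$
I_i(t)=-\frac1{k_0\delta L}\int_{(\alpha_i-\delta)L}^{\alpha_iL}w(x,t)\,dx .
$$
By (8), for $t\in(H-1,H)$,
$$
f_i(t):=I_i(t+a+\alpha_ib)=\frac1\delta\int_0^\delta k^{\alpha_i-s}\,y(t+sb)\,ds .
$$
Define $R_\delta:L^2(H-1,H+1)\to L^2(H-1,H)$ by $R_\delta y(t)=\delta^{-1}\int_0^\delta y(t+sb)\,ds$, and let $R_0$ be the restriction, so that $R_0y=\phi$. Uniformly in $k$,
$$
\|y\|_{L^2(H-1,H+1)}\le C\|\phi\|,\qquad \|f_i-k^{\alpha_i}R_\delta y\|\le C\delta\|\phi\| .
$$
As $\delta\to0$, the adjoints $R_\delta^*$ converge strongly to $R_0^*$. Since $B_i$ is compact, $\|B_i(R_\delta-R_0)\|\to0$. Hence $f=\sum_iB_if_i$ has the required property for small $\delta$. ∎

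By (10) and (12), the last window satisfies
$$
y_{N+1}=zY_N(k)\,y_0+K_k\phi+(I-\mathcal V_k)^{-1}u_{N+1}.
$$
Here $K_k$ is compact and norm continuous in $k$, and $\mathcal V_kf(s)=\ell\int_0^sk^{s-s'}f(s')\,ds'$. We take $u_{N+1}$ to be the output of Lemma 3 for $Q_k=-(I-\mathcal V_k)K_k$. This gives
$$
\|y_{N+1}\|\le|zY_N(k)|\,\|y_0\|+C\varepsilon\|\phi\|, \tag{18}
$$
with $C$ independent of $k$, $N$ and $\varepsilon$.

### 3.3. Stability analysis

**Theorem 1.** *Let $\omega\in\mathbb R$ satisfy $\Gamma e^{\omega T}<1$.*

*(i) For each known $D>0$, there is a periodic admissible controller for which (6) holds with one constant $C$ for all $\tau\in[\tau_-,\tau_+]$.*

*(ii) If $1\in\mathcal P$, then for each $\bar D>0$ one such controller and one constant $C$ serve for all $\tau\in[\tau_-,\tau_+]$ and all $D\in(0,\bar D]$.*

*Proof.* (i) Take $\bar D=D$. The input $u_n$ is known at time $t_{n-1}+3\le t_n-D$. The command $U(t)=u(t+D)$ is therefore causal, and the controller is admissible.

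At time $\Pi$ the delay line is empty, and the state corresponds to $y_{N+1}$ by Lemma 1. Choose $\Gamma'$ with $\Gamma<\Gamma'<e^{-\omega}$. Lemma 2, (11) and (18) give
$$
\Omega(\Pi)\le C_0\big((\Gamma')^{HN}+\varepsilon\big)\,\Omega(0),
$$
where $C_0$ does not depend on $k$, $N$, $\varepsilon$ or $D\le\bar D$. Since $\Pi=HN+2H+1$, we can choose $N$ large and then $\varepsilon$ small so that
$$
\Omega(\Pi)\le\tfrac12e^{-\omega\Pi}\,\Omega(0). \tag{19}
$$
With these choices fixed, $\Omega(t)\le C\Omega(0)$ on $[0,\Pi]$, uniformly in $k$. Iterating over the cycles proves (6).

(ii) Keep the same design, now with the given $\bar D$, and change only how each input is delivered. By (2), the outlet detector measures $u=\bar v(L,\cdot)-w(L,\cdot)$.

Let $h$ be the desired input on $(t_n,t_n+1)$, extended by zero. Put $\theta=t_n-\bar D$ and $\mathcal Rf(t)=f(2\theta-t)$. For a small $\kappa>0$, command
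$$
U(t)=\begin{cases}\kappa\,\mathcal Rh(t), & \theta-\bar D-1<t<\theta,\\ \kappa^{-1}u(2\theta-t), & \theta<t<\theta+\bar D+1.\end{cases}
$$
This is causal, because $\theta-\bar D-1\ge t_{n-1}+3$.

The first signal is supported in $[\theta-\bar D-1,\theta-\bar D]$. It arrives in full before $\theta$, and no other input arrives during $(\theta-\bar D-1,\theta)$. The second signal is therefore $\mathcal RS_D\mathcal Rh=S_{-D}h$. For every $D\le\bar D$, the road thus receives
$$
h+\kappa\,S_D\mathcal Rh .
$$

Consequently, the map from the state at time $0$ to the state at time $\Pi$ is a polynomial in $\kappa$ of degree at most $N+1$. Its operator coefficients are bounded uniformly in $k$ and $D$, and its constant term is the map estimated in (19). For small $\kappa$ we obtain $\Omega(\Pi)\le e^{-\omega\Pi}\Omega(0)$, and (6) follows as before. ∎

### 3.4. The converse bound

We use the following consequence of a theorem of Pólya [16]. If $P$ is a monic polynomial of degree $n\ge1$ and $M>0$, then
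$$
\operatorname{meas}\{\xi\in\mathbb R:\ |P(\xi)|\le M\}\le4\,(M/2)^{1/n}. \tag{20}
$$

**Theorem 2.** *Fix $D>0$, an admissible controller and $\omega\in\mathbb R$. Let $\mathcal S$ be the set of $k\in(0,1)$ at which the closed loop has rate $\omega$. The constant in (6) may depend on $k$.*

*(i) If $\mathcal P=\emptyset$, then $k_0k\le e^{-\omega T}$ for every $k\in\mathcal S$.*

*(ii) If $m\mathcal P\subset\mathbb Z$ for a positive integer $m$, then $\{k^{1/m}:k\in\mathcal S\}$ has outer Lebesgue measure at most $4\,(k_0e^{\omega T})^{-1/m}$.*

*Proof.* Fix $0<\eta<\min\{D,1\}$. Start with an empty delay line and with $y=\chi$ on $(-1,0)$, where $\chi$ is supported in $[-\eta,0]$ and $\|\chi\|=1$. By Lemma 1, this is a valid initial state. Extend all signals by zero to the left.

*Step 1: removing compact terms.* Let
$$
G_k=\sum_{j\ge0}(-k_0k)^jS_j .
$$
Let $M_k$ be the measurement map obtained by dropping the integral in (9) and replacing the signals (5) by zero. Its nonzero components, restricted to $t\ge0$, are
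$$
-k_0k^\alpha S_{a+\alpha b}\qquad\text{and}\qquad S_{(1-\alpha)a},\qquad \alpha\in\mathcal P .
$$
Denote the controller by $\mathcal K$. The closed loop reads
$$
y=G_k(\chi+u+F_ky),\qquad u=S_D\mathcal K(M_ky+F_k'y),
$$
where $F_k$ and $F'_k$ collect the integral term of (10) and the dropped measurement terms. Both are Hilbert–Schmidt on bounded intervals. Put
$$
y^0=\sum_{j\ge0}(G_kS_D\mathcal KM_k)^j\,G_k\chi. \tag{21}
$$
Since $D>0$, this sum is finite on bounded intervals. The map $\chi\mapsto y$ is bounded there, and
$$
y-y^0=\sum_{j\ge0}(G_kS_D\mathcal KM_k)^j\,G_k\,(F_k+S_D\mathcal KF'_k)\,y .
$$
Hence, for each $k$, the map $\chi\mapsto y-y^0$ is compact on every bounded interval.

*Step 2: counting powers of $k$.* Say that an operator has *lag* $h$ if, for every $t$, it maps signals vanishing before $t$ to signals vanishing before $t+h$. Lags add under composition.

Every term of $G_k$ and $M_k$ has the form $k^\sigma B$, where $B$ is independent of $k$ and has lag $\sigma$. For the measurement of $w$, this holds because $a+\alpha b\ge\alpha$. The operator $S_D\mathcal K$ is independent of $k$ and has lag $D$.

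Thus each term of (21) with $j\ge1$ expands into terms $k^\sigma B\chi$ that vanish before time $\sigma+D-\eta$. Let $N$ be a positive integer. Because $\eta<D$, only exponents $\sigma<N$ contribute on $(N-\eta,N)$. On the same interval, the term with $j=0$ equals $(-k_0k)^NS_N\chi$.

In case (ii), every exponent lies in $\frac1m\mathbb Z$ and is nonnegative. Therefore
$$
\langle y^0,S_N\chi\rangle=(-k_0)^NP_{N,\chi}(k^{1/m}), \tag{22}
$$
where $P_{N,\chi}$ is a monic polynomial of degree $mN$. For fixed $N$, its coefficients are bounded uniformly in $\chi$. In case (i), $M_k=0$, and the left side of (22) equals $(-k_0k)^N$.

*Step 3: passage to high frequencies.* Let $\chi$ run through an orthonormal sequence in $L^2(-\eta,0)$. By Step 1, $y-y^0\to0$ on bounded intervals for every $k$. If $k\in\mathcal S$, then (6) and Lemma 1 give
$$
|\langle y,S_N\chi\rangle|\le\|y\|_{L^2(N-1,N)}\le C_ke^{-\omega N}.
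$$
In case (i), we obtain $(k_0k)^N\le C_ke^{-\omega N}$ for all $N$, which proves the claim.

In case (ii), pass to a diagonal subsequence along which $P_{N,\chi}$ converges for every $N$. The limit $P_N$ is monic of degree $mN$. For $k\in\mathcal S$, the number $k^{1/m}$ then belongs to one of the closed sets
$$
E_C=\{\xi\in\mathbb R:\ |P_N(\xi)|\le C(k_0e^\omega)^{-N}\ \text{for all }N\ge1\},\qquad C=1,2,\dots
$$
Applying (20) and letting $N\to\infty$ gives $\operatorname{meas}E_C\le4(k_0e^\omega)^{-1/m}$. The sets $E_C$ increase with $C$, so their union obeys the same bound. ∎

The two theorems together give the main result.

**Theorem 3.** *Consider (1)–(3) with known $L,\lambda,\mu$, a delay $D>0$, detector positions $\mathcal P$, and $\tau\in[\tau_-,\tau_+]$. The optimal rate over admissible controllers is*
$$
\omega^\star=\frac1T\ln\frac1\Gamma ,
$$
*where $\Gamma$ is given by (7) and $\ln(1/0)=+\infty$. In particular, one admissible controller stabilizes the whole range at a common positive rate if and only if $\Gamma<1$. If $1\in\mathcal P$, the same statements hold when $D$ is only known to lie in a bounded interval $(0,\bar D]$.*

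*Proof.* Theorem 1 attains every $\omega$ with $\Gamma e^{\omega T}<1$. This settles the case $\Gamma=0$. In the other cases, suppose that a controller has rate $\omega$ on all of $[k_-,k_+]$. Theorem 2 gives, respectively,
$$
k_0k_+\le e^{-\omega T}\qquad\text{or}\qquad k_+^{1/m}-k_-^{1/m}\le4(k_0e^{\omega T})^{-1/m}.
$$
Each inequality says that $\Gamma e^{\omega T}\le1$. ∎

**Remark 1.** The obstruction to stabilization is caused by the delay, although its size does not depend on the delay. If $D=0$ and $1\in\mathcal P$, the law $U=-w(L,t)$ reduces (10) to $y(t)=\ell\int_0^1k^sy(t-s)\,ds$. The kernel has mass $1-k\le1-k_-<1$, so the whole range is stabilized at a common rate for every $k_0$.

**Remark 2.** The result can be expressed as a limit on the density. With $r=(\rho^\star/\rho_m)^\gamma$, one has $k_0=((\gamma+1)r-1)/(1-r)$ [1, Remark 1]. Suppose that $\mathcal P\subset\mathbb Q$, and set $m=0$ if there is no detector. Then $\Gamma<k_04^{-m}$, and $\Gamma$ tends to this bound as the range of $\tau$ widens to $(0,\infty)$. Hence every compact range of relaxation times admits a stabilizing admissible controller with a common rate if and only if
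$$
k_0\le4^m,\qquad\text{that is,}\qquad r\le\frac{4^m+1}{4^m+\gamma+1}.
$$
For $\gamma=1$, the largest such density is $\frac23\rho_m$ with no detector, $\frac56\rho_m$ with a detector at the outlet, and $\frac{17}{18}\rho_m$ with a detector at the midpoint.

## 4. Numerical examples

The numbers below are evaluations of (7), not simulations.

### 4.1. Comparison of detector positions

Take the first example of [1]: $\gamma=1$, $L=1$ km, $v_f=40$ m/s, $\rho_m=150$ veh/km and $\rho^\star=120$ veh/km. Then $\lambda=8$ m/s, $\mu=24$ m/s, $k_0=3$ and $T=500/3$ s. Replace the value $\tau=60$ s used there by the range $[30,150]$ s. This gives $k_-\approx0.0155$ and $k_+\approx0.4346$.

| Detectors | $\Gamma$ | $\omega^\star$ (min$^{-1}$) |
|---|---|---|
| none | 1.304 | $-0.10$ |
| inlet, outlet, or both | 0.314 | 0.42 |
| one at $L/2$ | 0.0536 | 1.05 |
| one at $L/3$ | 0.00615 | 1.83 |
| one at $L/\sqrt2$ | 0 | $+\infty$ |

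No admissible controller based on integrals alone stabilizes this range, while a single detector anywhere suffices.

### 4.2. A case where boundary detectors are insufficient

Keep the same fundamental diagram and range of $\tau$, and take $\rho^\star=135$ veh/km and $L=300$ m. Then $k_0=8$, $k_-=e^{-2.5}$ and $k_+=e^{-0.5}$. With detectors at both ends, $\Gamma\approx1.049$, so no admissible controller stabilizes the whole range, however small the positive delay is. A single detector at the midpoint gives $\Gamma\approx0.121$ for every positive delay.

## 5. Conclusion

We determined the best worst-case decay rate of admissible linear ramp metering for the linearized ARZ model with a positive input delay and an uncertain relaxation time. The small-gain condition of [1], imposed at the largest relaxation time, is exact for integral feedback. Point detectors relax it by an amount that depends only on the least common denominator of their relative positions, and one irrational position removes it.

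The analysis assumes exactly known wave speeds and detector positions and a constant delay. The controllers were built to approach the optimal asymptotic rate, and their periods, gains and overshoot can be very large. The converse does not cover nonlinear adaptive controllers. It remains to determine whether a finite $\omega^\star$ is attained, whether the integral measurements can be dropped when a detector is present, and which rates are possible under a prescribed overshoot.
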